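# A SHORT PROOF OF FINITENESS FOR FRANK AND WOLFE'S QUADRATIC PROGRAMMING ALGORITHM

Claude

*Autonomous unpublished manuscript*

The 1956 algorithm of Frank and Wolfe for maximizing a concave quadratic function under linear inequalities is proved correct and finite, for any non-cycling simplex rule, without an existence theorem for quadratic programs. A bound on the number of iterations depending only on the numbers of variables and constraints is added.

## 1. INTRODUCTION

The main result of Frank and Wolfe [7] is that a certain iteration, carried out on the variables and Lagrange multipliers together, solves a concave quadratic program exactly in finitely many simplex steps or shows that it has no solution. We prove this result under the original hypotheses, together with the accompanying rate and error estimate.

The proof in [7] must know beforehand that a solution exists. It shows, by induction on dimension, that a quadratic function bounded above on a polyhedron attains its supremum. It then attaches multipliers to the maximizer, and uses the resulting point to show that each iteration can be completed. Later work gives short proofs of existence [1, 3, 9] and of the rate of convergence [8]. Substituting these shortens the parts, but leaves the existence theorem as a separate stage.

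Our simplification is to remove that stage. Two lines of algebra with the reduced costs of the simplex method show that each iteration can be completed, and existence follows from termination. The only results taken from elsewhere are Farkas' lemma and the finiteness of the simplex method.

Section 2 states the problem. Section 3 introduces the multipliers and derives three criteria, the last of which replaces the existence theorem.

Section 4 states the algorithm and the theorem. The proof ends by comparing an upper bound of order $1/k$ with a fixed positive lower bound, so no point of accumulation is needed.

The remaining material is supplementary. Section 5 bounds the number of iterations in terms of the size of the problem alone. Section 6 records the standard argument for more general concave functions. Section 7 (the Appendix) states the two facts from linear programming, and gives a brief proof of the attainment theorem without concavity.

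## 2. THE QUADRATIC PROBLEM

All vectors are real columns, a prime denotes transposition, and a dot denotes the usual scalar product. Let $A$ be an $m\times n$ matrix and $C$ a symmetric positive semidefinite $n\times n$ matrix. The problem is

**PI:** Maximize $f(x)=p\cdot x-x\cdot Cx$ subject to

$$x\ge 0,\qquad Ax\le b. \tag{I}$$

Write $M$ for the supremum of $f$ under (I). The constraints may be inconsistent, degenerate, or define an unbounded set, and $C$ may be singular.

## 3. LAGRANGE MULTIPLIERS

Adjoin multipliers $u$ and slack variables $y,v$, and put

$$z=(x,u,y,v),\qquad B=\begin{bmatrix}A&0&I&0\\ 2C&A'&0&-I\end{bmatrix},\qquad d=(b,p).$$

The matrix $B$ has full row rank. As in [7], consider the system

$$z\ge0,\qquad Bz=d, \tag{II}$$

whose equations read $Ax+y=b$ and $p-2Cx=A'u-v$. If $z$ satisfies (II), then $x$ satisfies (I).

For arbitrary vectors of this shape define

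$$\tilde z=(v,y,u,x),\qquad \langle z,w\rangle=\tilde z\cdot w,\qquad Q(z)=\langle z,z\rangle=2(x\cdot v+u\cdot y).$$

The form $\langle\ ,\ \rangle$ is symmetric, $Q(\tilde z)=Q(z)$, and $\langle\tilde w,s\rangle=w\cdot s$. Clearly

$$\langle z,w\rangle\ge0\quad\text{whenever } z,w\ge0. \tag{3.1}$$

A vector satisfying (II) is called *complementary* if $Q(z)=0$.

We also need the sign of $Q$ on the row space of $B$. Writing $\lambda=(\pi,-r)$, we have

$$B'\lambda=(A'\pi-2Cr,\ -Ar,\ \pi,\ r), \tag{3.2}$$

and therefore

$$Q(B'\lambda)=-4\,r\cdot Cr\le0. \tag{3.3}$$

Let $z$ satisfy (II) and $X$ satisfy (I). Expanding $f$ about $x$ and substituting the equations of (II) gives

$$f(x)+\tfrac12Q(z)-f(X)=u\cdot(b-AX)+v\cdot X+(X-x)\cdot C(X-x). \tag{3.4}$$

Each term on the right is non-negative. This is the usual weak duality, and it yields the

**APPROXIMATION CRITERION:** *If $z$ satisfies (II), then $0\le M-f(x)\le\frac12Q(z)$. In particular, if $z$ is complementary, then $x$ solves PI.*

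Suppose next that (II) is inconsistent, while some $x$ satisfies (I). Farkas' lemma [App. a] gives $\lambda=(\pi,-r)$ with $B'\lambda\ge0$ and $d\cdot\lambda<0$. By (3.2),

$$r\ge0,\quad \pi\ge0,\quad Ar\le0,\quad 2Cr\le A'\pi,\quad \pi\cdot b<p\cdot r .$$

Thus $x+tr$ satisfies (I) for all $t\ge0$. Moreover $2r\cdot Cr\le\pi\cdot Ar\le0$ and $2x\cdot Cr\le\pi\cdot Ax\le\pi\cdot b$, so that

$$f(x+tr)\ge f(x)+t\,(p\cdot r-\pi\cdot b)\longrightarrow+\infty .$$

We have obtained the

**UNBOUNDEDNESS CRITERION:** *If (I) is consistent and (II) is not, then $M=+\infty$.*

Finally, fix $w$ satisfying (II), and minimize the linear function $\langle w,z\rangle=\tilde w\cdot z$ under (II). By (3.1) it is bounded below. Hence the simplex method [App. b] ends at a basic feasible vector $z$ with reduced costs

$$s=\tilde w-B'\lambda,\qquad s\ge0,\qquad s\cdot z=0 .$$

The vector $\tilde w-s$ lies in the row space of $B$. It is therefore orthogonal to $w-z$, and (3.3) applies to it. These two facts read

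$$\begin{aligned}
0&=(\tilde w-s)\cdot(w-z)=Q(w)-\langle w,z\rangle-s\cdot w,\\
0&\ge Q(\tilde w-s)=Q(w)-2\,s\cdot w+Q(s).
\end{aligned}\tag{3.5}$$

Since $Q(s)\ge0$, the second line gives $s\cdot w\ge\frac12Q(w)$. The first line then gives the

**HALVING CRITERION:**¹ *If $w$ satisfies (II), the simplex method for minimizing $\langle w,z\rangle$ under (II) ends at a basic feasible vector $z$ with*

$$\langle w,z\rangle\le\tfrac12Q(w).$$

> ¹ The inequality is deduced in [7] from the existence of a complementary vector. The closest calculation to (3.5) known to me is in the solvability proof for semidefinite complementarity problems of Cottle [4]; see also [5, Section 3.1]. There, semidefiniteness is applied to the multipliers at a minimizer of $Q$, whose existence comes from the attainment theorem. Here it is applied to the multipliers of a linear program at an arbitrary $w$. Adler and Gale [1] give a direct proof of solvability, and Shiau [11] studies iterated linear programming for complementarity problems. I have not consulted the full texts of these two reports, and do not exclude that they contain a similar calculation.

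## 4. THE COMPUTATION

**THE ALGORITHM:** The following is the algorithm of [7], written as a minimization. The simplex method is used with any rule that prevents cycling.

*Phase I:* Test (II) for consistency. If it is inconsistent, test (I), and report that PI is unbounded if (I) is consistent and infeasible if it is not. If (II) is consistent, find a basic feasible vector $z_1$ and put $w_1=z_1$.

*Phase II:* In iteration $k=1,2,\dots$, apply the simplex method to minimize $\langle w_k,z\rangle$ under (II), starting from $z_k$. Examine each basic feasible vector $z$ encountered, including the first. If $Q(z)=0$, stop and return $z$. If instead

$$Q(z)>0\quad\text{and}\quad\langle w_k,z\rangle\le\tfrac12Q(w_k), \tag{4.1}$$

end the iteration and put

$$z_{k+1}=z,\qquad \mu_k=\min\left\{\frac{\langle w_k,w_k-z\rangle}{Q(z-w_k)},\,1\right\},\qquad w_{k+1}=w_k+\mu_k(z-w_k).$$

Write $q_k=Q(w_k)$, and let $x_k$ be the $x$-part of $w_k$. As in [7], let $L$ be the maximum of $Q(z-w)$ for $z,w$ in the convex hull of the finitely many basic feasible vectors of (II).

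**THEOREM:** *Let $C$ be symmetric positive semidefinite. If (II) is inconsistent, the report of Phase I is correct. If (II) is consistent, Phase II is well defined and stops, after finitely many changes of basis, at a complementary basic feasible vector whose $x$-part solves PI. Until it stops, the $q_k$ are non-increasing, and*

$$0\le M-f(x_k)\le\tfrac12q_k\quad(k\ge1),\qquad q_k\le\frac{4L}{k+2}\quad(k\ge2).$$

**PROOF:** The Unboundedness Criterion justifies Phase I. The Approximation Criterion gives the error estimate and shows that a returned vector solves PI. It remains to analyze Phase II.

(a) *Each iteration can be completed.* Suppose that $w=w_k$ satisfies (II). By the Halving Criterion, the simplex method meets a vector $z$ that is complementary or satisfies (4.1). In the latter case, consider

$$Q(w+t(z-w))=Q(w)-2t\langle w,w-z\rangle+t^2Q(z-w). \tag{4.2}$$

By (4.1), we have $2\langle w,w-z\rangle\ge Q(w)\ge0$ and $Q(z-w)\ge Q(z)>0$. Hence $\mu_k$ is defined and minimizes (4.2) over $0\le t\le1$. In particular, $w_{k+1}$ is a convex combination of $z_1,\dots,z_{k+1}$, and so satisfies (II).

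(b) *Upper bound.*² It follows from (a) that

$$q_{k+1}\le(1-t)\,q_k+t^2L\qquad(0\le t\le1). \tag{4.3}$$

The choice $t=0$ gives monotonicity, and $t=1$ gives $q_2\le L$. If $q_k\le4L/(k+2)$, the choice $t=2/(k+2)$ gives

$$q_{k+1}\le\frac{4L(k+1)}{(k+2)^2}\le\frac{4L}{k+3}.$$

(c) *Lower bound.*³ Suppose that iteration $k\ge2$ is reached, so that none of $z_1,\dots,z_k$ is complementary. Let $N$ be the number of non-complementary basic feasible vectors, and let $\delta>0$ be the least value of $Q$ among them. Write $w_k=\sum\theta_z z$ as a convex combination of these $N$ vectors. By (3.1) the cross terms in $Q(w_k)$ are non-negative, so

$$q_k\ge\sum\theta_z^2\,Q(z)\ge\frac{\delta}{N}. \tag{4.4}$$

Together, (b) and (c) give $k+2\le4LN/\delta$. Thus the algorithm stops. ∎

> ² This is the standard induction for conditional gradient methods; see [8]. Taking $t=\min\{q_k/(2L),1\}$ in (4.3) recovers the recursion (4.11) of [7], so none of the original rate is lost.
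>
> ³ Discarding the cross terms is Frank and Wolfe's idea. They apply it to a point of accumulation, and we apply it to $w_k$ itself.

**CONSEQUENCES:** The existence statements that precede the algorithm in [7] now follow from it. If (I) is consistent, then $M$ is finite exactly when (II) is consistent. In that case $M$ is attained, and some basic feasible vector $z=(x,u,y,v)$ is complementary.

If $X$ is any solution of PI, the left side of (3.4) vanishes for this $z$, and hence so does each term on the right. Semidefiniteness gives $CX=Cx$, so $(X,u,b-AX,v)$ is complementary. The solutions of PI are therefore exactly the $x$-parts of the complementary vectors.

## 5. OBITER DICTA

The count $4LN/\delta$ depends on the numerical data. A second argument, which I have not seen elsewhere, removes this dependence. Assume that $z_1$ is not complementary. All indices below refer to iterations that are reached.

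Since $w_{k+1}$ minimizes $Q$ on the segment from $w_k$ to $z_{k+1}$, the derivative of $Q$ at $w_{k+1}$ toward either endpoint is non-negative. With (4.1) and $w_1=z_1$, this gives

$$q_k\le\langle w_k,z_k\rangle,\qquad q_{k+1}\le\langle w_{k+1},w_k\rangle\le(1-\tfrac12\mu_k)\,q_k. \tag{5.1}$$

We claim that

$$\langle w_j,z_i\rangle\ge2q_j-q_i\qquad(j\ge i). \tag{5.2}$$

For $j=i$ this is in (5.1). The inductive step, using (3.1) and (5.1), is

$$\langle w_{j+1},z_i\rangle\ge(1-\mu_j)(2q_j-q_i)=(2-\mu_j)q_j-q_i+\mu_j(q_i-q_j)\ge2q_{j+1}-q_i .$$

If a vector is selected twice, say $z_{j+1}=z_i$ with $j\ge i$, then (4.1) and (5.2) give $\frac12q_j\ge2q_j-q_i$, that is, $q_j\le\frac23q_i$. Two of $z_k,\dots,z_{k+N}$ must coincide, so

$$q_{k+N}\le\tfrac23\,q_k. \tag{5.3}$$

Now put $\delta_k=\min_{i\le k}Q(z_i)$. The minimization on each segment gives $q_i\le Q(z_i)$. With monotonicity and the argument for (4.4), we obtain

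$$\delta_k/N\le q_k\le\delta_k .$$

By (5.3), $\delta_k$ can therefore keep one value for at most $N(1+\log_{3/2}N)$ consecutive indices. It is non-increasing and takes at most $N$ values. This proves the

**ITERATION BOUND:** *Under the hypotheses of the Theorem, if (II) is consistent and $z_1$ is not complementary, Phase II has at most $N^2(1+\log_{3/2}N)$ iterations, where $N\le\binom{2m+2n}{m+n}$.*

This bound is exponential in $m+n$. It does not explain the small numbers of changes of basis reported in [7].

## 6. CONCAVE PROGRAMMING

The extension in Section 6 of [7] follows from the induction in (b) above. The argument is standard [8] and is included only for completeness.

Let $f$ be concave with continuous second derivatives, and let (I) be consistent. Assume that for each feasible $x$, the function $\nabla f(x)\cdot z$ is bounded above for $z$ satisfying (I). Start from a vertex $x_1$ of (I). At step $k$, choose a vertex $z$ maximizing $\nabla f(x_k)\cdot z$, and put

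$$g_k=\nabla f(x_k)\cdot(z-x_k),\qquad e_k=M-f(x_k).$$

Concavity gives $0\le e_k\le g_k$.

Let $K$ bound $-\frac{d^2}{dt^2}f(x+t(y-x))$ for $0\le t\le1$ and all $x,y$ in the convex hull of the vertices. Let $\sigma_k\in[0,K]$ be such a bound for $x=x_k$, $y=z$. The next point is $x_{k+1}=x_k+\mu(z-x_k)$, where $\mu$ maximizes $tg_k-\frac12\sigma_kt^2$ on $[0,1]$. By Taylor's theorem,

$$0\le e_{k+1}\le e_k-tg_k+\tfrac12Kt^2\le(1-t)e_k+\tfrac12Kt^2\qquad(0\le t\le1).$$

As with (4.3), $e_k\le2K/(k+2)$ for $k\ge2$. Taking $t=k^{-1/2}$ in the first two inequalities shows that the error estimate $g_k$ also tends to zero.

## 7. APPENDIX

(a) *Farkas' lemma* [10]. If $z\ge0$, $Bz=d$ has no solution, there is a $\lambda$ with $B'\lambda\ge0$ and $d\cdot\lambda<0$.

(b) *The simplex method* [2, 6, 10]. Let $B$ have full row rank, and use a rule that prevents cycling. In finitely many steps the method decides whether $z\ge0$, $Bz=d$ is consistent, and if so finds a feasible basis. If $c\cdot z$ is bounded below under these constraints, then from any feasible basis it reaches, in finitely many steps, a basic feasible vector $z$ whose reduced costs $s=c-B'\lambda$ satisfy $s\ge0$ and $s\cdot z=0$.

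(c) The attainment theorem of [7, App. i] does not assume concavity: *a polynomial $f$ of degree at most two that is bounded above on a non-empty polyhedron attains its supremum $M$ there.* It has not been used above. The following proof uses the same ingredients as Plutenko's [9], namely motion toward the boundary and diagonalization, but avoids his division into cases.

Take a minimal face $F$ among those on which the supremum is $M$, counting the polyhedron itself as a face. Let $H$ be the affine hull of $F$. The finitely many proper faces of $F$ have smaller suprema, so we may choose $x\in F$ with $f(x)$ greater than all of them. Any segment or ray in $H$ that starts at $x$, and on which $f\ge f(x)$, misses the relative boundary of $F$ and hence stays in $F$.

On each line in $H$ through $x$, the function $f$ is concave. Otherwise it would increase to $+\infty$ along one of the two rays from $x$, and that ray would lie in $F$. Consequently, if $y\in H$ and $f(y)\ge f(x)$, then $f\ge f(x)$ on the segment from $x$ to $y$, so $y\in F$. In particular, $f\le M$ on $H$.

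In coordinates on $H$ that diagonalize its quadratic part, $f$ is a sum of polynomials of degree at most two in separate variables, each bounded above. It therefore has a maximizer $y$ on $H$. Since $f(y)\ge f(x)$, this point lies in $F$, and $f(y)=M$. ∎
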